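# EXACT AND MINIMAX-OPTIMAL INFERENCE ON TREATMENT EFFECT DISTRIBUTIONS ACROSS MANY DOSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Experiments in medicine and on online platforms often compare many intensities of one treatment, and a central concern is how many individuals a higher intensity would hurt. With two arms, this share is partially identified by the Makarov bounds, which recent work estimates by smoothing in order to avoid a margin assumption. We treat any number $K$ of ordered doses and arbitrary outcome distributions. First, we show that the sharp bounds on the distribution of an individual's largest loss from a dose increase are a first-passage and a last-passage value. Second, we identify the least favorable population for a randomized experiment. This gives an exact finite-sample confidence limit for the number of harmed individuals, with no margin assumption and no smoothing. Under Poisson sampling, the limit is a quantile of the largest eigenvalue of a Wishart matrix. Third, we prove that the minimax rate for estimating the bounds is $K/\sqrt n$. No smoothing or debiasing can improve it, even by a logarithmic factor. For a continuous dose with $d$ covariates and Hölder smoothness $\beta\le 1$, the minimax rate is $n^{-\beta/(2\beta+d+2)}$.

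## 1 INTRODUCTION

Many randomized experiments vary the strength of a treatment. A trial compares several doses of a drug, and a platform tests several sizes of a ranking boost. The usual summary is the average outcome at each dose, and the dose is raised if this average improves.

A rising average can hide individuals who lose. For two arms, the Makarov bounds (Makarov, 1982; Fan & Park, 2010) give the range of values that the harmed share can take. Each bound is an optimum over one outcome threshold. Standard inference therefore needs a *margin assumption*, which rules out ties between thresholds. The paper *Assumption-Lean Inference on Treatment Effect Distributions* (henceforth ALI) points out that this assumption is implausible when effects are nearly zero. It smooths the optimum, debiases the result, and widens its confidence intervals by the smoothing bias. It compares multiple arms one pair at a time and leaves continuous treatments open.

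With many doses, two difficulties arise. Pairwise comparisons can miss almost all of the harm: each pair may be compatible with a harmed share of $1/(K-1)$, while the arms together prove that everyone is harmed (Sec. 5). In addition, the sharp bounds optimize over $K-1$ thresholds at once. When the treatment has no effect, a whole space of paths is tied, and the plug-in estimator reports harm that does not exist.

Our key idea is to read the bounds as path problems in the dose–outcome plane. The fully tied case is then a classical, exactly solvable model of random words. We prove that this case is least favorable, so it calibrates inference for all other cases.

**Our contributions are:** (i) sharp bounds for any number of doses, any outcome distributions and any covariates (Theorem 4.1); (ii) an exact confidence limit that relies on randomization alone (Theorem 4.2 and its corollaries); and (iii) matching upper and lower bounds on the estimation error, for finitely many doses (Theorem 4.6) and for a continuous dose (Theorem 4.7).

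## 2 RELATED WORK

**Distributions of treatment effects.** The two-arm bounds are due to Makarov (1982) and Rüschendorf (1982). With several doses, Manski (1997) and Côté & Wang (2026) derive bounds by *assuming* that every individual responds monotonically. We bound the share of individuals who do. Shahn (2026) bounds the distribution of the best outcome over many strategies, which is a different functional.

**Inference without a margin assumption.** Besides smoothing, one can estimate the thresholds on a separate sample (Ji et al., 2023; Fava, 2024). Our covariate adjustment borrows this idea. Caughey et al. (2023) give randomization tests for quantiles of individual effects, and Du & Li (2026) show that a Kolmogorov–Smirnov version is asymptotically sharp. These tests concern two arms and compare statistics at a fixed assignment. With many arms, individual dose–response curves can cross, and we instead construct a bijection between assignments.

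**Queues and random words.** For finite lists and zero tolerance, our upper bound is an instance of Menger's theorem and is the familiar formula for the output of queues in series (Glynn & Whitt, 1991). The links between such queues, the Robinson–Schensted–Knuth (RSK) correspondence and random matrices are known (Johansson, 2000; 2001; O'Connell, 2003). To our knowledge, their role in partial identification and the least favorable property in Theorem 4.2 are new.

**Estimation of non-smooth functionals.** For the $L_1$ norm and similar functionals, high-order debiasing beats the plug-in rate by a logarithmic factor (Lepski et al., 1999; Cai & Low, 2011). We show that no such gain exists here. Our recursive construction is in the spirit of query lower bounds for edit distance and longest increasing subsequences (Andoni et al., 2010; Newman & Varma, 2021).

## 3 PROBLEM SETUP

### 3.1 SETTING

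**Data.** Unit $i=1,\dots,n$ has covariates $X_i\in\mathbb R^d$, a dose $A_i\in[K]=\{1,\dots,K\}$ with $K\ge2$, and real potential outcomes $Y_i(1),\dots,Y_i(K)$. We observe $(X_i,A_i,Y_i)$. Units are either i.i.d. from a law $\mathbb P$ or form a fixed *finite population*, in which only the doses are random. Outcomes may be discrete, continuous, mixed or unbounded.

**Notation.** We write $\mu_k(\cdot\mid x)$ for the law of $Y$ given $A=k$ and $X=x$, and $F_k(\cdot\mid x)$ for its c.d.f. The counting measure of the outcomes observed in arm $k$ is $N_k$. *Uniform randomization* means that the $A_i$ are i.i.d. uniform on $[K]$ and independent of covariates and potential outcomes.

**Target estimand.** A unit's largest loss from a dose increase, and its c.d.f., are

$$D=\max_{j<k}\{Y(j)-Y(k)\},\qquad \rho(\delta)=\mathbb P(D\le\delta). \tag{1}$$

We call a unit *unharmed* if $D\le\delta$ and *harmed* otherwise. The number of unharmed units among the $n$ is $M$. Thus $\rho(0)$ is the share with a nondecreasing dose response. For $K=2$, $\rho$ is the c.d.f. of the treatment effect $Y(1)-Y(2)$.

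We take $\delta\ge0$ throughout. This loses nothing, because for $\delta<0$ the event $D\le\delta$ says that $Y(k)+k\delta$ is nondecreasing in $k$.

**Assumption 3.1.** (i) $Y=Y(A)$; (ii) $\mathbb P(A=k\mid X)>0$ for every $k$; and (iii) $A$ is independent of $(Y(1),\dots,Y(K))$ given $X$.

### 3.2 BACKGROUND ON MAKAROV BOUNDS

Assumption 3.1 identifies the conditional law of each $Y(k)$ and says nothing about their joint law. For $K=2$, the sharp bounds on $\rho(\delta)$ are

$$\mathbb E\sup_y\{F_1(y\mid X)-F_2((y-\delta)^-\mid X)\}\quad\text{and}\quad 1+\mathbb E\inf_y\{F_1(y\mid X)-F_2(y-\delta\mid X)\}, \tag{2}$$

where the superscript denotes a left limit. If the two arms have the same continuous law and $\delta=0$, every $y$ is optimal and the margin assumption fails.

## 4 BOUNDS AND INFERENCE FOR MANY DOSES

We derive the sharp bounds in Sec. 4.1 and finite-sample confidence limits in Sec. 4.2. Sec. 4.3 establishes the optimal rate, and Sec. 4.4 treats a continuous dose.

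### 4.1 SHARP BOUNDS AS PASSAGE VALUES

A *staircase* is a sequence $-\infty=t_0\le t_1\le\dots\le t_K=\infty$. It defines the following subsets of $\mathbb R$:

$$B_k(t)=[t_{k-1}-\delta,\;t_k],\qquad C_k(t)=\begin{cases}[t_{k-1}-\delta,\;t_k)&\text{if }t_{k-1}<t_k,\\ \emptyset&\text{otherwise.}\end{cases}$$

For finite measures $\mu=(\mu_1,\dots,\mu_K)$, set

$$U_\delta(\mu)=\inf_t\sum_{k=1}^K\mu_k(C_k(t)),\qquad V_\delta(\mu)=\inf_t\sum_{k=1}^K\mu_k(\mathbb R\setminus B_k(t)). \tag{3}$$

**Theorem 4.1** (Sharp bounds). *Under Assumption 3.1, $\rho^-(\delta)\le\rho(\delta)\le\rho^+(\delta)$, where*

$$\rho^-(\delta)=\mathbb E\big[(1-V_\delta(\mu(\cdot\mid X)))_+\big],\qquad \rho^+(\delta)=\mathbb E\big[U_\delta(\mu(\cdot\mid X))\big]. \tag{4}$$

*Over all joint laws compatible with the observed law, the infimum of $\rho(\delta)$ is $\rho^-(\delta)$ and the maximum is $\rho^+(\delta)$.*

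*Proof.* See Appendix A.1. $\square$

For $K=2$, this is Eq. (2). If $\delta=0$ and $\mu_k$ has density $f_k$ with respect to a measure $\nu$, then

$$U_0(\mu)=\inf_{\gamma:\mathbb R\to[K]\text{ nondecreasing}}\int f_{\gamma(y)}(y)\,\nu(dy). \tag{5}$$

Indeed, staircases correspond to right-continuous $\gamma$, and every nondecreasing $\gamma$ is a pointwise limit of these. So the upper bound is the least mass that a monotone path in the dose–outcome plane can collect, a *first-passage* value. The lower bound depends on the most mass that such a path can collect, a *last-passage* value.

### 4.2 EXACT CONFIDENCE LIMITS

Our statistics are the empirical passage values

$$T=U_\delta(N),\qquad R=V_\delta(N).$$

Call a tuple $(y_1,\dots,y_K)$ *admissible* if $y_j\le y_k+\delta$ for all $j<k$. Lemma A.1 shows that $T$ is the largest number of disjoint admissible tuples that can be formed by taking one observation from each arm.

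The reference distribution involves no outcomes. Let $T_m^0$ be the largest number of disjoint subsequences equal to $1,2,\dots,K$ in the word $A_1\cdots A_m$, and let $G_m$ be its c.d.f.

**Theorem 4.2** (Least favorable population). *Let $(A_1,\dots,A_n)$ be exchangeable, as it is under uniform or complete randomization. In every finite population with $M$ unharmed units,*

$$\mathbb P(T\le s)\le G_M(s)\qquad\text{for all }s. \tag{6}$$

*For each $M\le n$, some population gives equality for all $s$. In that population, the treatment has no effect on the unharmed units.*

*Proof.* See Appendix A.2. $\square$

Fix $\alpha\in(0,1/2]$, let $\kappa_\alpha=2+\sqrt{\log(1/\alpha)/2}$, and define

$$\overline M=\max\{m\le n:G_m(T)>\alpha\},\qquad \underline M=(n-KR-\kappa_\alpha K\sqrt n)_+. \tag{7}$$

**Corollary 4.3** (Finite-sample confidence limits).

*(i) Under an exchangeable design, $\mathbb P(M\le\overline M)\ge1-\alpha$ in every finite population. Moreover, $\overline M$ is the smallest nondecreasing function of $T$ with this property.*

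*(ii) Under uniform randomization, $\mathbb P(M\ge\underline M)\ge1-\alpha$ in every finite population.*

*Proof.* See Appendix A.3. $\square$

Thus $n-\overline M$ is a lower confidence limit for the number harmed. It is exact in the same sense as the Clopper–Pearson limit. Algorithm 1 computes it, and finding $T$ costs no more than sorting.

**Algorithm 1:** Exact confidence limit for the number of harmed units.

1. Sort the outcomes within each arm and set $T=0$.
2. Set $z=-\infty$. For $k=1,\dots,K$, remove from arm $k$ its smallest remaining outcome $y\ge z-\delta$, and set $z=\max(z,y)$. If there is no such outcome, go to step 4.
3. Increase $T$ by one and return to step 2.
4. Output $n-\overline M$, with $\overline M$ from Eq. (7).

When users arrive as a Poisson process, the limit has a closed form.

**Corollary 4.4** (Wishart formula). *Suppose that the number of i.i.d. units is Poisson with mean $n$ and that randomization is uniform. Let $q_{1-\alpha}(K,r)$ be the $1-\alpha$ quantile of the largest eigenvalue of $ZZ^*$, where $Z$ is $K\times r$ with i.i.d. standard complex normal entries. Then, for every $\mathbb P$,*

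$$\mathbb P\Big(\rho(\delta)\le \tfrac Kn\,q_{1-\alpha}(K,T+1)\Big)\ge1-\alpha. \tag{8}$$

*Proof.* See Appendix A.3. $\square$

**Adjusting for covariates.** Let $\hat\mu_k$ be conditional laws fitted by any learner on separate data, with c.d.f.s $\hat F_k$. Let $\hat t(x)$ be a measurable staircase that comes within $\eta$ of the infimum $U_\delta(\hat\mu(\cdot\mid x))$. Put $g(x,y)=k$ for $y\in[\hat t_{k-1}(x),\hat t_k(x))$, and define

$$T_g=\min_t\#\big\{i:\ g(X_i,y)\in[t_{A_i-1},t_{A_i})\text{ for some }y\in[Y_i,Y_i+\delta]\big\}.$$

**Corollary 4.5** (Black-box adjustment). *Condition on the fitted laws. Inequality (6) holds for $T_g$, so the limit $\overline M_g$ computed from $T_g$ is valid however poor the fit. For i.i.d. units and uniform randomization,*

$$\mathbb E\big(\overline M_g/n-\rho^+(\delta)\big)_+\le\big(\kappa_\alpha+\tfrac12\big)\frac K{\sqrt n}+\eta+4\sum_k\mathbb E\sup_y|\hat F_k(y\mid X)-F_k(y\mid X)|.$$

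*Proof.* See Appendix A.3. $\square$

### 4.3 THE OPTIMAL RATE

The plug-in estimators are $\hat\rho^+=KT/n$ and $\hat\rho^-=(1-KR/n)_+$. Near ties they are biased, which invites smoothing and debiasing. The next theorem shows that such corrections can improve the worst-case error by at most a constant factor, however large $K$ is.

**Theorem 4.6** (Minimax rate). *Consider i.i.d. units without covariates under uniform randomization. Let $K\ge2$, $n\ge1$ and $\delta\ge0$ be arbitrary.*

*(i) For every $\mathbb P$, $\ \mathbb E|\hat\rho^\pm-\rho^\pm(\delta)|\le\frac52K/\sqrt n$. Both $\mathbb E(\overline M/n-\rho^+(\delta))_+$ and $\mathbb E(\rho^-(\delta)-\underline M/n)_+$ are at most $(\kappa_\alpha+\frac12)K/\sqrt n$.*

*(ii) Let $\tilde\rho$ be any estimator, and let $\tilde M$ be any upper limit for $M$ with coverage at least $1-\alpha$ in every finite population. For a universal constant $c>0$,*

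$$\sup_{\mathbb P}\mathbb E|\tilde\rho-\rho^+(\delta)|\ge c\min\Big\{1,\frac K{\sqrt n}\Big\},\qquad \sup_{\mathbb P}\mathbb E\big(\tilde M/n-\rho^+(\delta)\big)_+\ge c\min\Big\{1,\frac K{\sqrt n}\Big\}.$$

*Proof.* See Appendix A.4. $\square$

Learning the identified interval to accuracy $\varepsilon$ thus takes on the order of $K^2/\varepsilon^2$ units. In the distributions used for (ii), the probability mass function of each arm is within a factor $1\pm K/\sqrt n$ of that of the first arm. The hardest experiments are therefore the nearly null ones that motivate ALI.

### 4.4 CONTINUOUS DOSES

Now let $A$ be uniform on $[0,1]$ and independent of $(X,Y(\cdot))$, and take $\delta=0$. Fix $\beta\in(0,1]$, $L>0$ and $d\ge0$. Let $\mathcal P_\beta$ contain all laws under which $X\in[0,1]^d$ and $Y(a)$ has a conditional density $f(y\mid a,x)$, with respect to some probability measure $\nu$, satisfying

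$$|f(y\mid a,x)-f(y\mid a',x')|\le L\,\|(a,x)-(a',x')\|_\infty^\beta .$$

The covariate law and $\nu$ are unknown, and no smoothness in $y$ is required. By Eq. (5) and rounding, the sharp upper bounds on ever finer dose grids converge to

$$\rho^+_c=\mathbb E\inf_{\gamma:\mathbb R\to[0,1]\text{ nondecreasing}}\int f(y\mid\gamma(y),X)\,\nu(dy). \tag{9}$$

This quantity bounds the share of individuals whose entire dose–response curve is nondecreasing.

Take $K=\lceil n^{1/(2\beta+d+2)}\rceil$. Divide the doses into $K$ equal bins and the covariate space into $K^d$ equal cubes. Compute the statistic $T_s$ within each cube $s$, and set $\hat\rho_c=(K/n)\sum_sT_s$.

**Theorem 4.7** (Continuous dose). *As $n\to\infty$,*

$$\inf_{\tilde\rho}\sup_{\mathbb P\in\mathcal P_\beta}\mathbb E|\tilde\rho-\rho_c^+|\asymp n^{-\beta/(2\beta+d+2)},$$

*and $\hat\rho_c$ attains this rate. Moreover, $\hat\rho_c+\kappa_\alpha K^{1+d/2}/\sqrt n$ is a $1-\alpha$ upper confidence limit for the share of nondecreasing curves in every finite population, smooth or not.*

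*Proof.* See Appendix A.5. $\square$

## 5 EXAMPLES

**Harm that no pair of arms reveals.** Let $\delta=0$, and let $\mu_k$ be uniform on $[K]\setminus\{k\}$. Any two c.d.f.s differ by at most $1/(K-1)$. By Eq. (2), each pair of arms is compatible with a harmed share of at most $1/(K-1)$. However, the staircase $t_k=k+\frac12$ collects no mass, so $\rho^+(0)=0$. Every individual is harmed by some dose increase.

**A treatment with no effect.** Suppose that the outcomes are continuous and do not depend on the dose, and let $\delta=0$. Then $T$ has the law of the $K$th row of the RSK shape of a uniform word (O'Connell, 2003). For fixed $K$, the variable $\sqrt{n/K}\,(1-\hat\rho^+)$ converges in law to the largest eigenvalue of a traceless $K\times K$ Gaussian unitary matrix (Johansson, 2001). This eigenvalue is about $2\sqrt K$ for large $K$. The plug-in estimator therefore reports a spurious harmed share of about $2K/\sqrt n$. Algorithm 1 reports any harm at all with probability at most $\alpha$.

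## 6 DISCUSSION

We obtained sharp bounds, an exact confidence limit and optimal rates for the distribution of harm across ordered doses. The case in which the margin assumption fails completely turns out to supply the exact calibration.

**Limitations and future work.** The inference results require randomization and are stated for a fixed $\delta$. The limit $\underline M$ is valid but conservative. Our minimax lower bound concerns $\rho^+$, and hence the pair of bounds; we do not determine the rate for $\rho^-$ alone. We have not optimized the constant in that lower bound, and Theorem 4.7 covers only $\beta\le1$. The paper is theoretical and reports no experiments.

## REFERENCES

Andoni, Krauthgamer & Onak (2010). Polylogarithmic approximation for edit distance and the asymmetric query complexity. *FOCS*.

Anonymous. Assumption-lean inference on treatment effect distributions. Manuscript (ALI).

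Cai & Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*

Caughey, Dafoe, Li & Miratrix (2023). Randomisation inference beyond the sharp null. *J. R. Stat. Soc. B*.

Côté & Wang (2026). Probability of worthwhile effect of monotone-response treatments. arXiv:2607.14414.

Du & Li (2026). Sharp design-based inference for quantiles of individual treatment effects. arXiv:2611.00607.

Fan & Park (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory*.

Fava (2024). Predicting the distribution of treatment effects: a covariate-adjustment approach. Preprint.

Glynn & Whitt (1991). Departures from many queues in series. *Ann. Appl. Probab.*

Ji, Lei & Spector (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. Preprint.

Johansson (2000). Shape fluctuations and random matrices. *Comm. Math. Phys.*

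Johansson (2001). Discrete orthogonal polynomial ensembles and the Plancherel measure. *Ann. of Math.*

Kingman (1962). Some inequalities for the queue GI/G/1. *Biometrika*.

Lepski, Nemirovski & Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*.

Makarov (1982). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory Probab. Appl.*

Manski (1997). Monotone treatment response. *Econometrica*.

Nemhauser & Trotter (1974). Properties of vertex packing and independence system polyhedra. *Math. Programming*.

Newman & Varma (2021). New sublinear algorithms and lower bounds for LIS estimation. *ICALP*.

O'Connell (2003). A path-transformation for random walks and the Robinson–Schensted correspondence. *Trans. Amer. Math. Soc.*

O'Donnell & Wright (2016). Efficient quantum tomography II. arXiv:1612.00034.

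Rüschendorf (1982). Random variables with maximum sums. *Adv. Appl. Probab.*

Shahn (2026). As good as it gets: bounds for oracle time-varying treatment strategies. arXiv:2608.03133.

## A PROOFS

### A.1 PROOF OF THEOREM 4.1

Two facts hold for every staircase $t$.

**(F1)** Every admissible tuple has $y_k\in C_k(t)$ for some $k$. To see this, put $\bar y_0=-\infty$ and $\bar y_k=\max_{j\le k}y_j$, and take the first $k\ge1$ with $\bar y_k<t_k$. Then $t_{k-1}\le\bar y_{k-1}\le\bar y_k<t_k$ and $y_k\ge\bar y_{k-1}-\delta$.

**(F2)** Every tuple in $\prod_kB_k(t)$ is admissible, since $y_j\le t_j\le t_{k-1}\le y_k+\delta$ for $j<k$.

A union bound given $X$ now yields $\rho^-\le\rho\le\rho^+$. For sharpness we begin with finite lists.

**Lemma A.1.** *For $K$ finite lists with counting measures $N_k$, the largest number of disjoint admissible tuples is $U_\delta(N)$.*

*Proof.* By (F1), this number is at most $U_\delta(N)$. For the converse, sort list $k$ as $v_{k,1}\le v_{k,2}\le\cdots$ and pad it with copies of $+\infty$. Put $r_{k,0}=0$ and $z_{0,s}=-\infty$, and define recursively

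$$a_{k,s}=\min\{r:v_{k,r}\ge z_{k-1,s}-\delta\},\quad r_{k,s}=\max\{r_{k,s-1}+1,\,a_{k,s}\},\quad z_{k,s}=\max\{z_{k-1,s},\,v_{k,r_{k,s}}\}.$$

This is Algorithm 1. The values $z_{k,s}$ are nondecreasing in both indices. The tuples $(v_{k,r_{k,s}})_k$ with $z_{K,s}<\infty$ are admissible and disjoint.

We claim that for all $k\ge0$ and $s\ge1$ there are $-\infty=t_0\le\dots\le t_k=z_{k,s}$ with $\sum_{j\le k}N_j(C_j(t))\le s-1$. We use induction on $k$, the case $k=0$ being trivial.

If $z_{k,s}=z_{k-1,s}$, extend the sequence for $(k-1,s)$ by $t_k=t_{k-1}$, which costs nothing.

Otherwise $z_{k,s}=v_{k,r_{k,s}}$. Let $s'\le s$ be the largest index with $r_{k,s'}=a_{k,s'}$; the index $1$ always qualifies. Then $r_{k,s}=a_{k,s'}+s-s'$, so list $k$ has at most $s-s'$ entries in $[z_{k-1,s'}-\delta,z_{k,s})$. Extending the sequence for $(k-1,s')$ by $t_k=z_{k,s}$ proves the claim.

Finally, take $k=K$ and the first $s$ with $z_{K,s}=\infty$. We have found $s-1$ tuples and a staircase of cost at most $s-1$. $\square$

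**Lemma A.2.** *If each $\mu_k$ is uniform on a finite list, some coupling is inadmissible with probability at least $\min\{1,V_\delta(\mu)\}$.*

*Proof.* Form a graph on the list entries, where entry $v$ has mass $p_v$. Join an entry $y$ of list $j$ to an entry $y'$ of list $k>j$ when $y>y'+\delta$. Let $\tau$ be the maximum of $\sum_ex_e$ over edge weights $x_e\ge0$ with $\sum_{e\ni v}x_e\le p_v$ for all $v$.

Scale an optimal $x$ to have total $\min\{1,\tau\}$. With probability $x_e$, fix the two coordinates given by edge $e$. With the remaining probability, fix none. Draw each coordinate not yet fixed from its list, with probabilities proportional to $p_v-\sum_{e\ni v}x_e$. The result has the correct marginals and is inadmissible with probability at least $\min\{1,\tau\}$. It remains to show that $\tau<1$ implies $V_\delta(\mu)\le\tau$.

By linear programming duality, $\tau$ is the minimum of $\sum_vp_vw_v$ over $w\ge0$ with $w_u+w_v\ge1$ on every edge. This vertex cover program has an optimal solution with values in $\{0,\frac12,1\}$ (Nemhauser & Trotter, 1974). We refer to zero and half entries accordingly.

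*Every list has a zero entry.* Suppose list $k$ has none. Let $h$ be the mass of its half entries and $h'$ the mass of all other half entries. Then $1>\tau\ge1-h/2+h'/2$, so $h'<h$. Lower the half entries of list $k$ to $0$ and raise all other half entries to $1$. This preserves feasibility and reduces the cost, a contradiction.

*The half entries span a bipartite graph.* Suppose a half entry $v$ has a half neighbor $u$ in an earlier list and a half neighbor $u'$ in a later list. Then $u>u'+2\delta$. A zero entry $z$ in the list of $v$ is adjacent to neither of them, so $u\le z+\delta\le u'+2\delta$, a contradiction. Hence the half entries with a later half neighbor form one side, and the rest form the other.

Round the side of smaller mass up to $1$ and the other side down to $0$. This gives an optimal solution with values in $\{0,1\}$. Its zero entries are pairwise nonadjacent, and every list contains one. For $1\le k<K$, let $t_k$ be the largest zero entry in lists $1,\dots,k$. All zero entries of list $k$ lie in $B_k(t)$, so $V_\delta(\mu)\le\tau$. $\square$

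*Proof of Theorem 4.1.* Replace each $\mu_k(\cdot\mid x)$ by the uniform law on its quantiles at levels $(r-\frac12)/m$, for $r\in[m]$. The probability of any interval changes by at most $1/m$. Hence $U_\delta$ and $V_\delta$ change by at most $K/m$.

Lemma A.1, with leftover entries matched arbitrarily, gives a coupling of these lists whose admissible probability is their value of $U_\delta$. Lemma A.2 gives a coupling for the lower bound. As couplings of list indices, both can be chosen to depend on $x$ only through the graph of Lemma A.2. This graph takes finitely many values, so the couplings are measurable in $x$.

We thus obtain tight sequences of laws of $(X,Y(1),\dots,Y(K))$. Any weak limit as $m\to\infty$ has the correct law for each pair $(X,Y(k))$. It is compatible with the data once $A$ is drawn independently given $X$.

The event $\{D\le\delta\}$ is closed. By the portmanteau theorem, a limit of the first sequence has $\rho(\delta)\ge\rho^+(\delta)$.

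For the lower bound, apply the second construction with tolerance $\delta'>\delta$. The event $\{D<\delta'\}$ is open, so a limit satisfies $\rho(\delta)\le\mathbb P(D<\delta')\le\rho^-(\delta')$.

It remains to show that $\rho^-(\delta')\to\rho^-(\delta)$ as $\delta'\downarrow\delta$. Fix $\mu$, let $\delta_l\downarrow\delta$, and choose staircases $t^l$ within $1/l$ of $V_{\delta_l}(\mu)$. Along a subsequence, $t^l\to t$ in $[-\infty,\infty]^{K+1}$. A point outside $B_k(t)$ eventually lies outside $[t^l_{k-1}-\delta_l,t^l_k]$. Fatou's lemma gives $\lim_lV_{\delta_l}(\mu)\ge V_\delta(\mu)$, and monotonicity gives the reverse inequality. Dominated convergence completes the proof. $\square$

### A.2 PROOF OF THEOREM 4.2

**Step 1: Reduction to monotone curves.** Discarding harmed units can only reduce $T$. Label the remaining units $1,\dots,M$. By exchangeability, their assignment vector $A\in[K]^M$ has the law used to define $T_M^0$.

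Put $\bar Y_i(k)=\max_{j\le k}Y_i(j)$. This is nondecreasing in $k$ and lies in $[Y_i(k),Y_i(k)+\delta]$. If $\bar Y_{i_1}(1)\le\dots\le\bar Y_{i_K}(K)$, then $(Y_{i_k}(k))_k$ is admissible. By Lemma A.1, it therefore suffices to count disjoint nondecreasing tuples for $\bar Y$.

**Step 2: A bijection of assignments.** Let $<_k$ order the units by $\bar Y_i(k)$, with ties broken by label. Given $A$, list the set $S_k=\{i:A_i\le k\}$ in the order $<_k$. Write $1$ for each unit with $A_i=k$ and $0$ for the others. Call this binary word $\omega_k$.

The word $\omega_K$ has length $M$, the length of $\omega_{k-1}$ is the number of zeros in $\omega_k$, and $\omega_1$ has no zeros. Any sequence of words with these properties comes from exactly one $A$, since $\omega_K$ determines $S_{K-1}$, then $\omega_{K-1}$ determines $S_{K-2}$, and so on.

The same encoding works when every $<_k$ is replaced by the order of the labels. Let $A'$ be the assignment whose words under the label order are $\omega_1,\dots,\omega_K$. The map $A\mapsto A'$ is a bijection of $[K]^M$ that preserves the arm sizes. Under an exchangeable design, the probability of an assignment depends only on its arm sizes. Hence $A'$ has the same law as $A$.

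**Step 3: Transporting subsequences.** Let $S_k'=\{i:A'_i\le k\}$. Let $\phi_k:S_k'\to S_k$ be the increasing bijection from the label order to $<_k$. Because the words agree, $\phi_k$ maps $\{A'=k\}$ onto $\{A=k\}$ and maps $S'_{k-1}$ onto $S_{k-1}$.

Let $p$ be the $r$th smallest element of $S'_{k-1}$. Then

$$\bar Y_{\phi_{k-1}(p)}(k-1)\le\bar Y_{\phi_k(p)}(k). \tag{10}$$

Indeed, the two sides are the $r$th order statistics of $\bar Y_i(k-1)$ and of $\bar Y_i(k)$ over the same set $S_{k-1}$, and $\bar Y_i(k-1)\le\bar Y_i(k)$ for every $i$.

Now take $p_1<\dots<p_K$ with $A'_{p_k}=k$, and put $i_k=\phi_k(p_k)$. Then $A_{i_k}=k$. By Eq. (10) and the monotonicity of $\phi_k$,

$$\bar Y_{i_{k-1}}(k-1)\le\bar Y_{\phi_k(p_{k-1})}(k)\le\bar Y_{i_k}(k).$$

Disjoint subsequences give disjoint tuples. So $T$ is at least the value of $T_M^0$ computed from $A'$, which proves Eq. (6).

**Step 4: Equality.** For $i\le M$, let $Y_i(k)=(1+\delta)i$ for all $k$. For $i>M$, let $Y_i(1)=(1+\delta)(n+1)$ and $Y_i(k)=0$ for $k\ge2$. Distinct outcomes differ by more than $\delta$, so admissible tuples are nondecreasing. No such tuple can use a unit $i>M$. Hence $T=T_M^0$. $\square$

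### A.3 PROOFS OF COROLLARIES 4.3–4.5

Changing one observation changes each of $T$, $R$ and $T_m^0$ by at most one. For such a function of $n$ independent variables, the bounded differences inequalities give a variance of at most $n/4$. They also show that it falls $\sqrt{n\log(1/\alpha)/2}$ or more below its mean with probability at most $\alpha$.

**Lemma A.3.** *Under uniform randomization, $\mathbb ET_m^0\ge m/K-2\sqrt m$. In a finite population with $H$ harmed units, $\mathbb ER\ge H/K-2\sqrt H$.*

The first bound also follows from O'Donnell & Wright (2016, Theorem 1.4). We give a direct proof.

*Proof.* Place $q=\lfloor\sqrt m\rfloor$ balls in $K$ urns arranged in a circle. Letter $k$ moves one ball from urn $k$ to the next urn, if urn $k$ is nonempty. The chain of occupation numbers is doubly stochastic: each state is reached once from itself for each empty urn, and once from another state for each nonempty urn.

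Start from the uniform law on occupation numbers, which is therefore stationary. Under it, urn $K$ is nonempty with probability $q/(q+K-1)$. Each exit of a ball from urn $K$, apart from that ball's first exit, completes a copy of $1,\dots,K$. These copies are disjoint. Hence

$$\mathbb ET_m^0\ge\frac mK\cdot\frac q{q+K-1}-q\ge\frac mK-\frac m{q+1}-q\ge\frac mK-2\sqrt m.$$

The second bound is trivial if $\sqrt H\le K$, so assume $\theta=K/\sqrt H<1$. Discard the unharmed units, which can only reduce $R$. Let $\bar N_k$ be the counting measure of $Y_i(k)$ over all $H$ harmed units. Let $Z_k^+$ and $Z_k^-$ be the suprema of $(1-\theta)\bar N_k(I)/K-N_k(I)$ over right and left half-lines $I$, respectively.

Each $Z_k^\pm$ is at most the maximum of a random walk whose i.i.d. steps have mean $-\theta/K$ and variance at most $1/K$. Kingman's (1962) inequality bounds the expected maximum of a walk with negative drift by the step variance divided by twice the absolute drift. So $\mathbb EZ_k^\pm\le1/(2\theta)$.

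By (F2), $\sum_k\bar N_k(\mathbb R\setminus B_k(t))\ge H$ for every $t$. Therefore $R\ge(1-\theta)H/K-\sum_k(Z_k^++Z_k^-)$, and

$$\mathbb ER\ge(1-\theta)H/K-K/\theta=H/K-2\sqrt H.\qquad\square$$

*Proof of Corollary 4.3.* If $\overline M<M$, then $G_M(T)\le\alpha$. By Eq. (6), this has probability at most $\alpha$.

Next, let $u$ be nondecreasing, and suppose that $u(s)<m$, where $m$ is the value of $\overline M$ at $T=s$. In the least favorable population with $m$ unharmed units, $\mathbb P(u(T)<m)\ge G_m(s)>\alpha$. So $u(T)$ is not a valid limit.

For (ii), Lemma A.3 and concentration give $R\ge(n-M)/K-\kappa_\alpha\sqrt n$ with probability at least $1-\alpha$. $\square$

Under uniform randomization, the same two tools show that $G_m(s)>\alpha$ implies $s\ge m/K-\kappa_\alpha\sqrt m$. Thus, whatever the value of $T$,

$$\overline M\le KT+\kappa_\alpha K\sqrt n. \tag{11}$$

*Proof of Corollary 4.4.* Here $M$ is Poisson with mean $K\lambda$, where $\lambda=n\rho(\delta)/K$. A uniform word of length $M$ arises by merging $K$ independent unit-rate Poisson processes on $[0,\lambda]$.

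The greedy count in Lemma A.1 is then the number of departures by time $\lambda$ from $K$ unit-rate exponential servers in series, with unlimited supply at the first server and the others initially empty. The time $J(k,r)$ of the $r$th departure from server $k$ satisfies

$$J(k,r)=\max\{J(k-1,r),J(k,r-1)\}+\xi_{k,r},$$

with zero boundary values and i.i.d. standard exponential $\xi_{k,r}$. By Johansson (2000, Proposition 1.4 and Remark 1.5), $J(K,r)$ has the law of the largest eigenvalue of $ZZ^*$ for a $K\times r$ matrix $Z$.

So $T_M^0$ has c.d.f. $G(s)=\mathbb P(J(K,s+1)>\lambda)$, and Theorem 4.2 gives $\mathbb P(T\le s)\le G(s)$. If the inequality inside Eq. (8) fails, then $G(T)\le\alpha$. This has probability at most $\alpha$. $\square$

*Proof of Corollary 4.5.* For an unharmed unit, $g(X_i,\bar Y_i(k))$ is nondecreasing in $k$, and $\bar Y_i(A_i)\in[Y_i,Y_i+\delta]$. So $T_g$ is at least the zero-tolerance statistic computed from these $M$ monotone curves, and Theorem 4.2 applies.

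Choosing $t_k=k+1$ for $1\le k<K$ shows that $T_g\le\#\{i:Y_i\in C_{A_i}(\hat t(X_i))\}$. This count is binomial with parameters $n$ and $p$, where

$$Kp=\mathbb E\sum_k\mu_k\big(C_k(\hat t(X))\mid X\big)\le\rho^+(\delta)+\eta+4\sum_k\mathbb E\sup_y|\hat F_k-F_k|.$$

Here we used twice that interval probabilities under $\hat\mu_k$ and $\mu_k$ differ by at most $2\sup_y|\hat F_k-F_k|$. The binomial standard deviation is at most $\sqrt n/2$, so Eq. (11) finishes the proof. $\square$

### A.4 PROOF OF THEOREM 4.6

*Proof of (i).* The mean of an infimum is at most the infimum of the means, so $\mathbb E[KT/n]\le U_\delta(\mu)$ and $\mathbb E[KR/n]\le V_\delta(\mu)$.

The law of the data does not depend on the coupling of the potential outcomes. We may therefore compute means under couplings that attain or approach the bounds in Theorem 4.1. Condition on the potential outcomes and apply Theorem 4.2 and Lemma A.3. This gives

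$$U_\delta(\mu)-\frac{2K}{\sqrt n}\le\mathbb E\frac{KT}n\le U_\delta(\mu),\qquad \min\{1,V_\delta(\mu)\}-\frac{2K}{\sqrt n}\le\mathbb E\frac{KR}n\le V_\delta(\mu). \tag{12}$$

Both $KT/n$ and $KR/n$ have standard deviation at most $K/(2\sqrt n)$. Together with Eqs. (7) and (11), this proves (i). $\square$

For (ii), we hide a long monotone path in a binary matrix. For a matrix $b$ with rows indexed by doses, let

$$\Lambda(b)=\max_{\gamma\text{ nondecreasing}}\sum_yb(\gamma(y),y).$$

Below, $\|\cdot\|_1$ is the total variation norm of a signed measure.

**Lemma A.4.** *For every $K\ge1$ there are an integer $w\in[K/4,K]$ and two priors on $\{0,1\}^{K\times w}$, called high and low, with the following properties.*

*(a) Almost surely, $\Lambda=w$ under the high prior and $\Lambda\le w/3$ under the low prior.*

*(b) Suppose each entry independently generates an observation with law $Q_0$ or $Q_1$ according to its value, where $\|Q_1-Q_0\|_1\le2^{-18}$. Then the two mixture laws of all observations are within $\eta_K\le2^{-10}$ in $\|\cdot\|_1$. Moreover, $K^d\eta_K\to0$ as $K\to\infty$, for every fixed $d$.*

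*Proof.* **Step 1: Construction.** At level $0$, the high and low matrices are the $1\times1$ matrices $(1)$ and $(0)$.

To pass from level $j$ to level $j+1$, put $m=m_j=2^{j+3}$ and $\ell=m^2$. Form a block matrix with $\ell+2m$ block rows and $\ell$ block columns, indexed from zero. For $0\le r<m$ and $0\le c<\ell$, *slot* $(r,c)$ is the block in row $c+2r$ and column $c$. All other blocks are zero.

Draw $u$ uniformly from $\{0,\dots,m-1\}$ and mark slots as follows:

- in a high matrix, mark the slots with $r=u$;
- in a low matrix, mark the slots with $r+c\equiv u\pmod m$.

Fill the marked slots with high matrices of level $j$ and the other slots with low ones, all independently.

A level-$j$ matrix has width $w_j=2^{j^2+5j}$ and height $h_j=w_j\prod_{i<j}(1+2/m_i)$. Since $\sum_i1/m_i=1/4$, we have $w_j\le h_j\le2w_j$.

**Step 2: Passage values.** The marked slots of a high matrix have strictly increasing block rows. By induction, $\Lambda=w_j$ for high matrices.

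Suppose that $\Lambda\le\lambda_jw_j$ for low matrices of level $j$, starting from $\lambda_0=0$. Along the distinct slots visited by a monotone path, both $c$ and $c+2r$ are nondecreasing, and at each step at least one of them increases. Hence their average $r+c$ strictly increases.

Since $0\le r+c<\ell+m$, the path visits at most $\ell+m$ slots. In a low matrix, at most $m+1$ of these are marked. Each visited slot contributes at most its own value of $\Lambda$. We may therefore take

$$\lambda_{j+1}=\frac{(\ell+m)\lambda_j+m+1}{\ell}=\Big(1+\frac1{m_j}\Big)\Big(\lambda_j+\frac1{m_j}\Big).$$

It follows that $\lambda_j\le e^{1/4}/4<1/3$ for all $j$.

**Step 3: Indistinguishability.** Let $P_j$ and $P_j+\Delta_j$ be the laws of the observations under the low and high priors of level $j$. Put $\tau_j=\|\Delta_j\|_1$.

Given $u$, the law at level $j+1$ is a product measure. Its factors are $P_j+\Delta_j$ at the $\ell$ marked slots, $P_j$ at the other slots, and a fixed law elsewhere. Expand this product in $\Delta_j$ and average over $u$.

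The terms of order zero agree for the two priors. So do the terms of order one, because each slot is marked with probability $1/m$ under both. Whenever $\ell\tau_j\le1$, we therefore have

$$\tau_{j+1}\le2\{(1+\tau_j)^\ell-1-\ell\tau_j\}\le2\ell^2\tau_j^2=2^{4j+13}\tau_j^2 .$$

Starting from $\tau_0\le2^{-18}$, induction gives $\tau_j\le2^{-4j-17-2^j}$. This bound also ensures $\ell\tau_j\le1$ at every level.

**Step 4: Arbitrary $K$.** Take the largest $J$ with $h_J\le K$. Place $q=\lfloor K/h_J\rfloor$ independent level-$J$ matrices, all high or all low, along the block diagonal. Pad with zero rows. The width $w=qw_J$ lies in $[K/4,K]$, and (a) holds.

Since $q<h_{J+1}/h_J\le2^{2J+7}$, the distance between the two laws is at most $q\tau_J\le\eta_K:=2^{-10-2^J}$. Finally, $K<h_{J+1}\le2^{J^2+7J+7}$, so $K^d\eta_K\to0$. $\square$

*Proof of (ii).* Apply Lemma A.4 with $K-1$ rows, assign these rows to doses $2,\dots,K$, and give dose $1$ a zero row. Then $w\ge K/8$. Put $\varepsilon=2^{-20}\min\{1,K/\sqrt n\}$ and

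$$\mu_k\big(\{\pm(1+\delta)y\}\big)=\frac{1\mp\varepsilon\,b(k,y)}{2w},\qquad y\in[w].$$

Distinct outcomes differ by more than $\delta$, so $\rho^+(\delta)=\rho^+(0)$. In Eq. (5), it is optimal to stay at dose $1$ on all negative outcomes. Hence

$$\rho^+(\delta)=1-\frac{\varepsilon\Lambda(b)}{2w}.$$

This equals $1-\varepsilon/2$ under the high prior and is at least $1-\varepsilon/6$ under the low prior.

First let the sample size be Poisson with mean $n$. The cells $\{A=k,\ |Y|=(1+\delta)y\}$ then carry independent Poisson processes. The $\chi^2$ divergence between Poisson processes with intensities $(1+\zeta)\lambda_0$ and $\lambda_0$ is $\exp(\int\zeta^2d\lambda_0)-1$. So in each cell,

$$\|Q_1-Q_0\|_1^2\le\exp\{n\varepsilon^2/(Kw)\}-1\le2^{-36},$$

and Lemma A.4(b) applies.

The distance between the two mixtures is nondecreasing in the sample size, and a Poisson variable with integer mean $n$ is at least $n$ with probability at least $1/2$. For exactly $n$ observations, the $\|\cdot\|_1$ distance is therefore at most $2^{-9}$. The two mixture probabilities of any event differ by at most $2^{-10}$.

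Consider the event $\{\tilde\rho\ge1-\varepsilon/3\}$. It forces an error of at least $\varepsilon/6$ under the high prior, and its complement does so under the low prior. One of these has probability at least $(1-2^{-10})/2$, which proves the first bound.

For the second bound, couple the potential outcomes so that $\rho=\rho^+$. Under the low prior, Markov's inequality gives $M/n\ge1-\varepsilon/3$ with probability at least $1/2$. By finite-population coverage, $\tilde M/n\ge1-\varepsilon/3$ with probability at least $(1-\alpha)/2\ge1/4$. Under the high prior, this event has probability at least $1/5$, and on it $\tilde M/n-\rho^+\ge\varepsilon/6$. $\square$

### A.5 PROOF OF THEOREM 4.7

**Step 1: Upper bound.** The binned data form a uniformly randomized $K$-arm experiment whose covariate is the cube $s$. Let $\rho_{\rm bin}$ be its sharp upper bound.

The outcome density in each cell is within $LK^{-\beta}$ of $f(y\mid a,x)$ at every point $(a,x)$ of that cell. A nondecreasing dose path yields a nondecreasing bin path, and the bin midpoints give the converse. By Eq. (5), $|\rho_{\rm bin}-\rho_c^+|\le LK^{-\beta}$.

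Condition on the cube sizes $n_s$ and apply Eq. (12) in each cube. Since $\sum_s\sqrt{n_s}\le\sqrt{K^dn}$,

$$|\mathbb E\hat\rho_c-\rho_{\rm bin}|\le2K^{1+d/2}/\sqrt n.$$

Changing one observation changes $\sum_sT_s$ by at most one. The risk is therefore at most $LK^{-\beta}+\frac52K^{1+d/2}/\sqrt n$, which has the stated order.

**Step 2: Coverage.** Condition on the position of each $A_i$ within its bin. The bin labels remain i.i.d. uniform. A unit with a nondecreasing curve has nondecreasing potential outcomes across the bins.

If there are $M$ such units, Theorem 4.2 and Lemma A.3, applied in each cube, give

$$\mathbb E\sum_sT_s\ge M/K-2\sqrt{K^dn}.$$

The bounded differences inequality then yields the stated coverage.

**Step 3: Lower bound.** Let $X$ be uniform, and let $\nu$ be uniform on $\{\pm1,\dots,\pm w\}$. Draw one matrix $b_s$ from Lemma A.4 for each cube, independently, all high or all low.

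On each dose–covariate cell, let $\psi(a,x)$ be the product of the $d+1$ tent functions that equal one at the midpoint of a side and zero at its ends. For $a$ in bin $k$ and $x$ in cube $s$, set

$$f(\pm y\mid a,x)=1\mp\varepsilon\,b_s(k,y)\,\psi(a,x),\qquad\varepsilon=c_0K^{-\beta}.$$

As a function of $(a,x)$, this density oscillates by at most $\varepsilon$ and has Lipschitz constant at most $2(d+1)K\varepsilon$. So the law belongs to $\mathcal P_\beta$ when $c_0$ is small enough, depending only on $L$ and $d$.

In Eq. (9), it is optimal to take $\gamma=0$ on negative outcomes and bin midpoints on positive outcomes. Each covariate tent has mean $1/2$, so

$$\rho_c^+=1-\frac{\varepsilon}{2^{d+1}wK^d}\sum_s\Lambda(b_s).$$

The values under the two priors differ by at least $2^{-d}\varepsilon/3$.

After Poissonization, the $\chi^2$ divergence in each cell $(s,k,y)$ is at most

$$\exp\{n\varepsilon^2/(K^{d+1}w)\}-1\le\exp(4c_0^2)-1.$$

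This is at most $2^{-36}$ for small $c_0$. As in Appendix A.4, the two mixtures of $n$ observations are within $2K^d\eta_K\to0$. The same testing argument shows that every estimator has worst-case risk at least a constant multiple of $\varepsilon\asymp n^{-\beta/(2\beta+d+2)}$. $\square$
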